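# When Can Missing Entries Be Imputed? Sharp Dimension Thresholds for the Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dimension reduction methods see the data only through the Gram matrix. When entries are missing, one can either impute them or correct the Gram matrix directly. We determine when imputation can work at all. Suppose that $N$ observations have $D\approx\gamma N$ Gaussian features, each entry is observed with probability $p$, and every fixed quadratic form of the covariance matrix is to be estimated consistently. The bias-corrected Gram matrix achieves this for every $\gamma$. We prove that no imputation method, single or multiple, achieves it below an explicit threshold. Above the threshold, a polynomial-time imputation succeeds for latent variable models with weak entrywise signal. The threshold is at least 2 however small the missing rate, and it tends to 2 as that rate vanishes. A second sharp threshold governs all positive semidefinite estimators, also when the missing rate differs between observations.

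## 1 Introduction

Dimension reduction (DR) methods such as principal components analysis and the Gaussian process latent variable model (GPLVM) [Lawrence, 2005] are designed for complete data. The usual response to missing entries is to fill them in, by matrix completion [Hastie et al., 2015], chained equations [van Buuren, 2018] or a fitted density [Basteri et al., 2026]. The appeal is that the imputation is done once and then serves analysts whose questions the imputer does not know [Rubin, 1987]. The alternative is to correct the bias of the Gram matrix without completing the data [Lounici, 2014; Zhu et al., 2022].

Ling et al. [2021] advocate the second route for DR and compare it with imputation empirically. Their corrected matrix can have negative eigenvalues, which they discard before computing distances. This raises two questions. Could a better estimator avoid the negative eigenvalues? Could a sufficiently good imputation make the correction unnecessary?

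Earlier work treats particular procedures. Jurczak and Rohde [2017] found when the corrected matrix is positive definite for white noise, and Cheng et al. [2026] study spiked eigenvalues under missingness. Datta and Zou [2017] restore positivity while keeping entrywise accuracy. Meng [1994] studied the effects of a mismatch between the imputer's and the analyst's models. To our knowledge, no dimension threshold valid for all imputation methods has been established.

This paper makes the following contributions. First, we show that the negative eigenvalues are an information-theoretic obstruction: once they occupy a positive fraction of the spectrum, every positive semidefinite (PSD) estimator is inconsistent (sec. 2.2 and sec. 2.3). Secondly, in our main result, we find the exact threshold for imputation (sec. 2.2) and give a procedure attaining it (sec. 3). In addition, we show that the two thresholds differ at small missing rates, and that imputation always fails when $D/N$ stays below 2 (sec. 2.4).

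The proofs draw on contiguity of weakly spiked models [Onatski et al., 2013], Gordon's escape theorem [Gordon, 1988] and spectral universality [Brailovskaya and van Handel, 2024]. The series used in our imputation is related to the coherent-potential expansion [Soven, 1967], and its analysis is an asymptotic freeness argument in the spirit of Anderson and Farrell [2014].

## 2 Thresholds for consistent estimation

In this section, we first define consistency in a way that complete data always satisfy. We then state the thresholds under missingness and discuss the role of the input dimension. All proofs are in the supplementary material.

### 2.1 For complete data

Let $\tilde Y$ be an $N\times D$ matrix with independent $\mathcal N(0,K)$ columns, where $D=\lfloor\gamma N\rfloor$ and $N\to\infty$. Fix $\Lambda>0$ and $0<c<1$, and let $K$ range over
$$
\mathcal K=\{I+L:\ L\succeq0,\ \|L\|\le\Lambda,\ \max_iL_{ii}\le N^{-c}\}.
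$$
This is a GPLVM with unit noise and kernel matrix $L$. The signal is weak in each entry, but it may exceed the noise along directions involving many observations.

A unit vector $u$ represents a contrast, such as the normalised difference between two group centroids. For a possibly randomised estimator $\hat G$, define
$$
R_N(\hat G)=\sup_{K\in\mathcal K}\ \sup_{|u|=1}\ \mathbb E_K\min\{1,\ |u^T(\hat G-K)u|\}.
$$
We call $\hat G$ *consistent* if $R_N(\hat G)\to0$. The supremum is outside the expectation: the analyst fixes one contrast, but the producer of $\hat G$ is not told which. The complete-data matrix $\tilde Y\tilde Y^T/D$ is consistent for every $\gamma$.

### 2.2 For data with homogeneous missingness

Let $\Omega$ have independent Bernoulli$(p)$ entries, independent of $\tilde Y$, with $0<p<1$ known. Put $q=1-p$. We observe $\Omega$ and $Y=\Omega\circ\tilde Y$. With $G=YY^T$, the bias-corrected Gram matrix is
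$$
\tilde G_{ij}=\frac{G_{ij}}{Dp^2}\quad(i\ne j),\qquad \tilde G_{ii}=\frac{G_{ii}}{Dp}.
$$
It is also consistent for every $\gamma$. Write
$$
S=\frac{G}{Dp},\qquad t(\lambda)=\frac{\lambda-q}{p},
$$
so that $\|\tilde G-t(S)\|\to0$ in probability. The limiting spectrum of $S$ is the Marchenko–Pastur law $\mu=\mu_\gamma$, with mean 1, variance $1/\gamma$ and edges $(1\pm\gamma^{-1/2})^2$.

**Proposition 1.** *Let $\hat G$ be PSD and consistent. Then, under $K=I$ and for every continuous $\phi$,*
$$
\frac1N\operatorname{tr}[\hat G\,\phi(S)]\to\int\phi\,t\,d\mu\quad\text{in probability.}\tag{1}
$$

Thus $\hat G$ must reproduce the eigenvalues of $\tilde G$, on average, along the eigenvectors of $S$. It cannot do so where those eigenvalues are negative.

**Proposition 2.** *Let $\gamma_{\rm psd}=(1-\sqrt q)^{-2}$. If $\gamma<\gamma_{\rm psd}$, then $\liminf_N\inf_{\hat G\succeq0}R_N(\hat G)>0$. If $\gamma>\gamma_{\rm psd}$, the positive part of $\tilde G$ is consistent.*

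This is the value at which Jurczak and Rohde [2017] found the corrected matrix to lose positivity. The new assertion is that no other estimator does better. It covers eigenvalue clipping, shrinkage and synthetic datasets of any size.

An imputation must also keep the observed entries. We call $\hat G$ an *imputation estimator* if it is a convex combination of matrices $\hat Y\hat Y^T/D$ with $\Omega\circ\hat Y=Y$. The imputed values may depend on the data and on extra randomness in any way, so this includes multiple imputation. For $\gamma\ge\gamma_{\rm psd}$, define
$$
F(\gamma)=\inf_{k\ge0}\frac{\int\sqrt{(\lambda-q)(\lambda+k^2)}\,d\mu_\gamma(\lambda)}{p\,(1+k\sqrt q)},\qquad
\gamma_{\rm imp}=\inf\{\gamma\ge\gamma_{\rm psd}:F(\gamma)\ge1\}.\tag{2}
$$

**Proposition 3 (main result).** *The function $F$ is strictly increasing and $\gamma_{\rm imp}$ is finite.*

1. *If $\gamma<\gamma_{\rm imp}$, then $\liminf_N\inf R_N(\hat G)>0$, where the infimum is over all imputation estimators.*
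2. *If $\gamma>\gamma_{\rm imp}$, there is a consistent single imputation computable in polynomial time.*

The impossibility proofs use only rank-one matrices $L$ of arbitrarily small norm. They therefore apply to every model containing these weak instances of probabilistic PCA, with no restriction on computation.

### 2.3 For data with heterogeneous missingness

Now let entry $(i,s)$ be observed with probability $p_i$. Assume that the rates $q_i=1-p_i$ take finitely many values in $(0,1)$, each with positive limiting frequency. Let $H$ be their limiting distribution and $\bar q$ the largest value. The correction becomes $\tilde G_{ij}=G_{ij}/(Dp_ip_j)$ and $\tilde G_{ii}=G_{ii}/(Dp_i)$.

**Proposition 4.** *Proposition 2 holds in this model with $\gamma_{\rm psd}$ replaced by*
$$
\gamma_{\rm psd}(H)=\min_{1<\theta<1/\bar q}\ \frac{\theta}{\theta-1}\int\frac{dH(q)}{1-\theta q}.
$$

Observed entries can always be discarded at random. Hence the impossibility statement extends to arbitrary known probabilities $p_{is}\le p_i$, including the product form used by Ling et al. [2021].

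### 2.4 Role of the input dimension $D$

**Corollary 1.** *Under homogeneous missingness:*

1. *$\gamma_{\rm imp}\ge2$ for every $p<1$;*
2. *$\gamma_{\rm imp}\to2$ as $p\to1$, whereas $\gamma_{\rm psd}\to1$;*
3. *$\gamma_{\rm imp}=\gamma_{\rm psd}$ for $p\le1/2$.*

With half of the entries missing, for example, imputation needs about $11.66$ features per observation.

The number 2 has a heuristic explanation, which the proofs do not use. Predicting a missing entry by least squares from the other rows incurs estimation noise of about $N/(D-N)$ times the residual variance. An imputer can add noise to reach the residual variance, but cannot remove any without shrinking the signal. This requires $D\ge2N$.

## 3 An imputation attaining the threshold

Let $\gamma>\gamma_{\rm imp}$. Choose a compact interval $J\subset(q,\infty)$ whose interior contains $(1-\gamma^{-1/2})^2$ and $(1+\Lambda)(1+\gamma^{-1/2})^2/p$. We show in sec. 5.2.3 that there are continuous functions $a,b,g$ on $J$, with $g>0$, such that
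$$
\int a\,d\mu=1,\qquad\int\lambda b\,d\mu=\sqrt p,\qquad\lambda b^2+pq\,a^2+g^2=t.\tag{3}
$$
Replace them by close polynomial approximations that keep the first two identities. Put $a_0=a-1$ and $b_0=b-\sqrt p$, and fix a large integer $n_0$.

For a column $y=y_s$, let $P$ and $Q$ project onto its observed and missing coordinates. Set
$$
x=y/\sqrt p,\qquad T=S-xx^T/D,\qquad\chi=Q/q-I.
$$
Draw a fresh $\zeta\sim\mathcal N(0,I)$ and return
$$
\hat y=y+\frac1q\,Q\sum_{n=0}^{n_0}\big(a_0(T)\chi\big)^nm,\qquad m=b_0(S)x+g(T)\zeta.\tag{4}
$$
Only missing coordinates are changed. Restricting a vector to those coordinates creates noise, and the series gives that noise the spectral shape $a$. For fixed polynomials and $n_0$, all columns are imputed in $O(N^3)$ operations. Consistency is obtained by letting the degrees and $n_0$ grow sufficiently slowly.

## 4 Conclusion

Direct correction of the Gram matrix is consistent at every aspect ratio. PSD estimation and imputation each have a sharp threshold, below which no improvement of the method can help. The obstruction concerns contrasts involving many observations, so it does not rule out accurate individual pairwise distances.

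The positive results are proved for the class $\mathcal K$, and larger classes may have higher thresholds. We have not determined the behaviour exactly at the thresholds, the size of the error below them, or the exact imputation threshold under heterogeneous missingness.

## 5 Supplementary Material

### 5.1 Notation and preliminary facts

Constants may depend on the model parameters and on fixed polynomials, but not on $N$, $K$ or $u$. We abbreviate "with probability tending to one" to w.h.p. We write $U\prec\xi$ if $\|U\|_{L^r}\le C_{r,\epsilon}N^\epsilon\xi$ for all $r\ge1$ and $\epsilon>0$. Such bounds multiply, and they survive maxima over polynomially many variables. Put $\eta=N^{-c/2}$.

All impossibility arguments apply along subsequences. Excluding consistent sequences therefore gives the stated bounds on the limit inferior.

Write $\tilde Y=E+W$, where $E$ is standard Gaussian and $W$ is independent of $E$ with independent $\mathcal N(0,L)$ columns. We use four facts. The last two concern the homogeneous model, with the notation of sec. 3.

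**(a)** Given $\Omega$, the matrix $Y$ is Gaussian with covariance at most $(1+\Lambda)I$. Gaussian comparison and concentration give $\|Y\|\le\sqrt{1+\Lambda}(\sqrt N+\sqrt D+\tau)$ with probability at least $1-e^{-\tau^2/2}$.

**(b)** The variable $u^T\tilde Gu$ averages $D$ independent terms with mean $u^TKu$ and bounded variance, so $\tilde G$ is consistent. Also $\max_i|G_{ii}/D-p_i|\prec\eta$. In the homogeneous model $\tilde G=(S-q\operatorname{diag}S)/p$, whence $\|\tilde G-t(S)\|\prec\eta$.

**(c)** We have $N^{-1}\operatorname{tr}S^j-\int\lambda^jd\mu\prec\eta$. For $L=0$ this is the standard Marchenko–Pastur moment estimate, and the general case follows from $\|W\|_F\prec N\eta$. Deleting boundedly many rows or columns does not affect it.

**(d)** Given $(T,P)$, the vector $x$ is $\mathcal N(0,PKP/p)$. Since $P$ is independent of $T$ and $\operatorname{tr}L\le N\eta^2$, we get $x^TT^jx/N-\int\lambda^jd\mu\prec\eta$. For a polynomial $f$, expanding $S=T+xx^T/D$ gives
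$$
f(S)x=\sum_j\hat c_jT^jx,\qquad\hat c_j-c_j\prec\eta.\tag{5}
$$
Here the $\hat c_j$ are fixed polynomials in the numbers $x^TT^lx/D$, and the $c_j$ are constants. Put $\check f=\sum_jc_j\lambda^j$. Then
$$
\int\check f\,d\mu=\int\lambda f\,d\mu,\qquad\int\check f^2d\mu=\int\lambda f^2d\mu.\tag{6}
$$
Indeed, the left sides are the limits of $x^Tf(S)x/N$ and $|f(S)x|^2/N$. Averaging these over columns gives $N^{-1}\operatorname{tr}Sf(S)$ and $N^{-1}\operatorname{tr}Sf(S)^2$.

**Lemma 1.** *Let $Z$ be $N\times D$ or $N\times(D-1)$ with entries $\Omega_{is}E_{is}/\sqrt{p_i}$, and let $Z^G$ be standard Gaussian. Let $\mathsf P(Z)$ be a symmetric $N\times N$ matrix given by a fixed polynomial in $Z/\sqrt D$, its transpose, and deterministic matrices of bounded norm. If $\mathsf P(Z^G)\succeq\beta I$ with probability at least $1/2$, then for every $\delta>0$ and all large $N$, $\mathsf P(Z)\succeq(\beta-\delta)I$ with probability at least $1-N^{-3}$.*

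*Proof.* We use the spectrum universality theorem of Brailovskaya and van Handel [2024]. Let $\mathsf X$ be a symmetric $d\times d$ matrix such that $\mathsf X-\mathbb E\mathsf X$ is a sum of independent centred symmetric matrices of norm at most $R$. Put
$$
\sigma^2=\|\mathbb E(\mathsf X-\mathbb E\mathsf X)^2\|,\qquad\sigma_*^2=\sup_{|v|=|w|=1}\operatorname{Var}(v^T\mathsf Xw).
$$
Take an independent Gaussian matrix with the same mean and covariance. With probability at least $1-de^{-\tau}$, the two spectra are within Hausdorff distance
$$
C(\sigma_*\tau^{1/2}+R^{1/3}\sigma^{2/3}\tau^{2/3}+R\tau).
$$

Pad all variables with zeros to a common square size, and set $\mathsf P$ equal to $\beta I$ on the padding. Self-adjoint linearisation [Anderson, 2013] gives a symmetric block matrix $\mathcal L_z$, affine in the variables, with Schur complement $\mathsf P-z$. The eliminated block has a polynomial inverse. For bounded variables, therefore,
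$$
\|(\mathsf P-z)^{-1}\|\le\|\mathcal L_z^{-1}\|\le C(1+\|(\mathsf P-z)^{-1}\|).
$$
So, with probability at least $1/3$, no $\mathcal L_z(Z^G)$ with $z\le\beta-\delta$ has an eigenvalue in $[-2\delta',2\delta']$, for a fixed $\delta'>0$.

Truncate the entries of $Z$ at $\log N$. The probability of any change, and the changes in variance, are smaller than every power of $N$. For $\mathcal L_z(Z)$ we then have $\sigma=O(1)$, $\sigma_*=O(N^{-1/2})$ and $R=O(N^{-1/2}\log N)$.

Apply the theorem with $\tau=10\log N$ at each point of a $\delta'$-net of $[-C_1,\beta-\delta]$, where $C_1$ bounds $\|\mathsf P(Z)\|$ outside an exponentially small event. Since $Z^G$ is independent of $Z$, with probability at least $1-N^{-3}$ every net point is farther than $\delta'$ from the spectrum of $\mathsf P(Z)$. ∎

### 5.2 Proofs

#### 5.2.1 Proof for Proposition 1

Proposition 1 follows from (b), (c) and the next lemma, with $\Gamma=p^{-1/2}I$ and $M=I$.

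**Lemma 2.** *In the model of sec. 2.3, let $\Gamma$ and $M$ be deterministic diagonal matrices of bounded norm, and put $S_\Gamma=\Gamma G\Gamma/D$. If $\hat G$ is PSD and consistent, then under $K=I$, for every continuous $\phi$,*
$$
N^{-1}\operatorname{tr}[M(\hat G-\tilde G)M\,\phi(S_\Gamma)]\to0\quad\text{in probability.}
$$

*Proof.* The idea is to draw a direction from pure noise data in such a way that it could equally have been planted beforehand. Let $P_0$ be the law of the data under $K=I$. Put
$$
\mathcal G=\{\|Y\|\le3(\sqrt N+\sqrt D)\},\qquad
\mathcal V=\Big\{v:\sum_iv_i^4\le13N,\ \|v\|_\infty\le\log N\Big\}.
$$
Take $\alpha>0$ so small that $\alpha\|S_\Gamma\|\le1/2$ on $\mathcal G$ and $2\alpha|\Gamma v|^2/D\le\min(1,\Lambda)$ on $\mathcal V$. We compare three joint laws of $v$ and the data. The estimator's own randomisation is the same under each.

- Under $\mathbb Q$, the data follow $P_0$. On $\mathcal G$, we draw $v\sim\mathcal N(0,\Sigma)$ with $\Sigma=(I-\alpha S_\Gamma)^{-1}$. Off $\mathcal G$, we set $v=0$.
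- The law $\mathbb Q'$ has the following density with respect to $P_0\otimes dv$, where $\mathcal Z$ normalises it:
$$
\mathcal Z^{-1}(2\pi)^{-N/2}\,1_{\mathcal V}(v)\exp\big(-\tfrac12|v|^2+\tfrac\alpha2v^TS_\Gamma v\big).
$$
- Under $\mathbb P$, the vector $v$ has its $\mathbb Q'$ marginal. Given $v$, the data follow our model with a covariance $K_v$ defined next.

*Step 1: events of vanishing $\mathbb P$-probability have vanishing $\mathbb Q'$-probability.* Fix $v\in\mathcal V$ and put $w=\Gamma v$. For one column let $\theta=|Pw|^2/D$, with mean $\bar\theta$ under the Bernoulli mask. Then $\operatorname{Var}\theta\le\sum_iw_i^4/D^2\le C/N$. Define
$$
K_v=I+\ell ww^T/D,\qquad\ell=\alpha/(1-\alpha\bar\theta).
$$
This matrix belongs to $\mathcal K$ for large $N$.

Under $\mathbb Q'$ the columns are independent given $v$. The law of each mask column is tilted by $(1-\alpha\theta)^{-1/2}\in[1,\sqrt2]$, which costs at most $C\operatorname{Var}\theta$ in Kullback–Leibler divergence.

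Given the mask, the two Gaussian laws differ only along $Pw$. Their variances there are $(1-\alpha\theta)^{-1}$ and $1+\ell\theta$. Both lie in $[1,2]$, are Lipschitz in $\theta$, and agree at $\theta=\bar\theta$. This costs at most $C(\theta-\bar\theta)^2$.

Summing over columns gives $\mathrm{KL}(\mathbb Q'\|\mathbb P)\le C$. The claim follows from $\mathbb Q'(\mathcal A)\le(C+\log2)/\log(1/\mathbb P(\mathcal A))$.

*Step 2: events of vanishing $\mathbb Q'$-probability have vanishing $\mathbb Q$-probability.* On the convex set $\mathcal G$, the function $\Psi(Y)=\frac12\log\det\Sigma$ has gradient $\alpha\Gamma\Sigma\Gamma Y/D$, which has bounded Frobenius norm. Extend $\Psi$ to a $C$-Lipschitz function of $Y$.

Under $P_0$, each entry of $Y$ is a Lipschitz image of a standard normal variable. To see this, note that the monotone transport is odd, vanishes on an interval around zero, and outside it has a continuous derivative that is finite at the endpoints and tends to 1 at infinity. Gaussian concentration thus gives $\operatorname{Var}\Psi\le C$ and $\mathbb Ee^\Psi\le Ce^{\mathbb E\Psi}$ under $P_0$.

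Under $\mathbb Q'$, given $v$ and the mask, $Y$ is centred Gaussian with covariance at most $2I$. Markov's inequality gives $\mathbb Q'(\mathcal G)\ge1/2$. Integrating out $v$,
$$
\mathcal Z\le2\,\mathbb E_{P_0}[e^\Psi1_{\mathcal G}]\le Ce^{\mathbb E\Psi}.
$$
On $\mathcal G\times\mathcal V$, we therefore have $d\mathbb Q/d\mathbb Q'=\mathcal Ze^{-\Psi}\le Ce^{\mathbb E\Psi-\Psi}$, which is bounded in $\mathbb Q$-probability.

Finally, $\mathbb Q(\mathcal G\times\mathcal V)\to1$. Indeed $\Sigma\preceq2I$, so Gaussian tails control $\|v\|_\infty$, and $\sum v_i^4$ has conditional mean at most $12N$ and variance $O(N)$. This proves the claim.

*Step 3.* Consistency of $\hat G$ and $\tilde G$ implies
$$
U:=N^{-1}v^TM(\hat G-\tilde G)Mv\to0
$$
in $\mathbb P$-probability. By Steps 1 and 2, the same holds under $\mathbb Q$. There, given the data and $\hat G$, the variable $U$ is a Gaussian quadratic form, so $\|U\|_{L^4}\le3\|U\|_{L^2}$. By the Paley–Zygmund inequality, $|U|$ is at least half the modulus of its conditional mean with probability bounded below. That mean must therefore tend to zero in probability. This proves the lemma for $\phi(\lambda)=(1-\alpha\lambda)^{-1}$.

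Since $\Sigma\succeq I$ and $\hat G\succeq0$, it also shows that $M(\hat G-\tilde G)M$ has trace norm $O(N)$ w.h.p. The functions $(1-\alpha\lambda)^{-1}$, for small $\alpha>0$, span a dense subspace of the continuous functions on a fixed compact interval, because differentiation at $\alpha=0$ yields every monomial. The general case follows. ∎

#### 5.2.2 Proof for Propositions 2 and 4

When $H$ is a point mass, the minimum in Proposition 4 is attained at $\theta=q^{-1/2}$ and equals $(1-\sqrt q)^{-2}$. It suffices to prove Proposition 4.

Let $D_p=\operatorname{diag}(p_i)$, $D_q=\operatorname{diag}(q_i)$, $\Gamma=(D_pD_q)^{-1/2}$ and $M=D_p\Gamma$. By (b),
$$
\|M\tilde GM-(S_\Gamma-I)\|\prec\eta.\tag{7}
$$
Under $K=I$, $S_\Gamma$ is a sample covariance matrix with population covariance $D_q^{-1}$. Let $\mu_H$ be its limiting spectrum. The left endpoint $\lambda_H$ of its support is zero for $\gamma\le1$. For $\gamma>1$ it is [Silverstein and Choi, 1995]
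$$
\lambda_H=\max_{0<\theta<1/\bar q}\ \theta\Big(1-\frac1\gamma\int\frac{dH(q)}{1-\theta q}\Big).
$$
Hence $\lambda_H-1$ has the sign of $\gamma-\gamma_{\rm psd}(H)$.

If a PSD estimator is consistent, Lemma 2 and (7) give $\int(\lambda-1)\phi\,d\mu_H\ge0$ for every continuous $\phi\ge0$. Thus $\lambda_H\ge1$, which proves impossibility.

Conversely, let $\lambda_H>1$ and $K\in\mathcal K$. With $Z$ as in Lemma 1,
$$
\Gamma Y=D_q^{-1/2}Z+\Gamma D_pW+\Gamma\big((\Omega-\mathbb E\Omega)\circ W\big).
$$
Given $W$, the last term has independent centred entries bounded by $C\max|W_{is}|\prec\eta$. Its norm is $\prec\sqrt N\eta$, so it can be dropped.

If $Z$ is replaced by $Z^G$, the remaining matrix has independent Gaussian columns with covariance $\Sigma'\succeq D_q^{-1}$. Its least squared singular value is distributed as the $N$th largest eigenvalue of $(Z^G)^T\Sigma'Z^G$, which is monotone in $\Sigma'$. For $\Sigma'=D_q^{-1}$, this eigenvalue divided by $D$ tends to $\lambda_H$ [Bai and Silverstein, 1998].

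Applying Lemma 1 conditionally on $W$, we get, for each $\delta>0$,
$$
\lambda_{\min}(S_\Gamma)\ge\lambda_H-\delta\quad\text{w.h.p., uniformly over }\mathcal K.\tag{8}
$$
By (7), $\tilde G$ equals its positive part w.h.p. ∎

#### 5.2.3 Proof for Proposition 3

**The function $F$.** Let $\gamma_{\rm psd}\le\gamma<\gamma'$. A sample covariance matrix is the conditional mean of one formed from a random subset of its columns. Jensen's inequality for trace functions therefore gives $\int f\,d\mu_{\gamma'}\ge\int f\,d\mu_\gamma$ for continuous concave $f$.

Both laws are supported in $[q,4]$. For $f_k=\sqrt{(\lambda-q)(\lambda+k^2)}/(1+k\sqrt q)$,
$$
f_k''=-\frac{(k^2+q)^2}{4(1+k\sqrt q)[(\lambda-q)(\lambda+k^2)]^{3/2}}\le-c_0<0
$$
on $(q,4]$, uniformly in $k$. Apply the comparison to $f_k+c_0\lambda^2/2$. Since $\int\lambda^2d\mu_\gamma=1+1/\gamma$, we get $F(\gamma')>F(\gamma)$.

Next, $t\,d\mu$ is a probability measure under which $\lambda-q$ has mean $\bar m=p+1/(p\gamma)$. Jensen's inequality gives
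$$
\int\sqrt{(\lambda-q)(\lambda+k^2)}\,d\mu=p\int\sqrt{1+\frac{k^2+q}{\lambda-q}}\;t\,d\mu\ \ge\ p\sqrt{1+\frac{k^2+q}{\bar m}}.
$$
The right side is at least $p(1+k\sqrt q)$ when $(1-q\bar m)k^2-2\bar m\sqrt q\,k+q\ge0$. Checking the discriminant,
$$
\Big(p+\frac1{p\gamma}\Big)\Big(1+\frac1{p\gamma}\Big)\le1\quad\Longrightarrow\quad F(\gamma)\ge1.\tag{9}
$$
In particular, $\gamma_{\rm imp}<\infty$.

**Part 1.** Suppose that an imputation estimator is consistent. By Proposition 2, $\gamma\ge\gamma_{\rm psd}$. We work under $K=I$.

Let $\psi$ be a polynomial that is positive on a fixed interval containing the spectrum of $S$ w.h.p. Put $I_0=\int\psi^{-1}d\mu$ and $I_1=\int\lambda\psi^{-1}d\mu$. We claim that for every $\delta>0$, w.h.p., every column $y$ and every completion $\hat y=y+z$ with $z=Qz$ satisfy
$$
\hat y^T\psi(S)\hat y\ \ge\ \frac{|y|^2}{I_1}+\frac{p|z|^2}{I_0}-3\delta|\hat y|^2.\tag{10}
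$$

Condition on one column. We may assume $|x|^2/N=1+o(1)$ and $\operatorname{rank}Q/N=q+o(1)$, since this holds w.h.p. for all columns together. Put $\bar x=x/|x|$ and $\Pi=Q+\bar x\bar x^T$. The claim follows from
$$
\Pi\psi(S)\Pi-\bar x\bar x^T/I_1-pQ/I_0\succeq-3\delta I.\tag{11}
$$
The left side is a polynomial in the other columns and bounded deterministic matrices. By Lemma 1 and a union bound, it suffices to prove (11) w.h.p., with $2\delta$ in place of $3\delta$, when the other columns of $Y/\sqrt p$ are standard Gaussian.

In that case, the law of $S$ is invariant under rotations fixing $x$. We may therefore take the range of $Q$ to be a uniformly random subspace of $x^\perp$, independent of $S$. Its codimension is $n=(p+o(1))N$, and we realise it as the kernel of a standard Gaussian map $\mathsf G:x^\perp\to\mathbb R^n$.

Let $A=\psi(S)^{-1}$ and $\bar a=\bar x^TA\bar x$. Then $\|A\|=O(1)$ w.h.p. and $\operatorname{tr}A/N\to I_0$. Rotation invariance of $T$ gives $x^TT^jx/N\to\int\lambda^jd\mu$. The expansion (5), identity (6) and polynomial approximation then give $\bar a\to I_1$.

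For a unit vector $v=\beta\bar x+z$ with $z\perp x$, put $v_\perp=v-\beta A\bar x/\bar a$. Then
$$
\mathcal E(v):=v^T\psi(S)v-\beta^2/\bar a=v_\perp^TA^{-1}v_\perp\ge0.
$$
Call $v$ *bad* if $\mathcal E(v)\le p|z|^2/I_0-\delta$. A bad vector has $|z|^2\ge\delta I_0/p$ and $\mathcal E(v)/|z|^2\le p/I_0-\delta$. Let $\mathcal C$ be the set of directions $z/|z|$ of bad vectors, which we may assume is nonempty. For a standard Gaussian vector $\mathsf g$,
$$
\langle\mathsf g,z\rangle\le\sqrt{\mathsf g^TA\mathsf g\;\mathcal E(v)}+|\langle\mathsf g,A\bar x/\bar a-\bar x\rangle|.
$$
Consequently, given $S$,
$$
\mathbb E\max_{z'\in\mathcal C}\langle\mathsf g,z'\rangle\le\sqrt{N(p-\delta I_0+o(1))}.
$$
Gordon's theorem [Gordon, 1988] states that
$$
\mathbb E\min_{z'\in\mathcal C}|\mathsf Gz'|\ge\sqrt{n-1}-\mathbb E\max_{z'\in\mathcal C}\langle\mathsf g,z'\rangle.
$$
The right side is at least a positive multiple of $\sqrt N$, and the minimum is 1-Lipschitz in $\mathsf G$. Hence, w.h.p., $\ker\mathsf G$ misses $\mathcal C$, and the range of $\Pi$ contains no bad vector. This proves (11) and (10).

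Sum (10) over columns and average over the imputations. We have $\|Y\|_F^2/(ND)\to p$, while (1) gives $\operatorname{tr}\hat G/N\to1$. So the average of $|z|^2/N$ tends to $q$. Using (1) again and letting $\delta\to0$,
$$
\int\psi\,t\,d\mu\ \ge\ \frac p{I_1}+\frac{pq}{I_0}\ \ge\ \frac{p(1+k\sqrt q)^2}{I_1+k^2I_0}
$$
for all $k\ge0$, by Cauchy–Schwarz. Equivalently,
$$
\int(\lambda-q)\psi\,d\mu\cdot\int\frac{\lambda+k^2}{\psi}\,d\mu\ \ge\ p^2(1+k\sqrt q)^2.
$$
Let $\psi$ approximate $\sqrt{(\lambda+k^2)/(\lambda-q+\epsilon)}$ on the support of $\mu$, and then let $\epsilon\downarrow0$. We obtain $F(\gamma)\ge1$, so $\gamma\ge\gamma_{\rm imp}$.

**Part 2.** Now $F(\gamma)>1$.

*Step 1: solving (3).* Consider the points $(\int\lambda b\,d\mu,\ \sqrt{pq}\int a\,d\mu)$ obtained from continuous $a,b$ with $\lambda b^2+pq\,a^2<t$ on $J$. They form a convex set, symmetric in each coordinate, with the origin in its interior. By pointwise Cauchy–Schwarz, its support function is
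$$
(\alpha,\beta)\mapsto\int\sqrt{t\,(\alpha^2\lambda+\beta^2)}\,d\mu.
$$
By (2), its closure contains $F(\gamma)(\sqrt p,\sqrt{pq})$. The set itself therefore contains $(\sqrt p,\sqrt{pq})$. Taking $g=(t-\lambda b^2-pq\,a^2)^{1/2}$ solves (3).

Define
$$
\omega=\int(\lambda b_0^2+g^2)\,d\mu,\qquad\rho=\frac pq\int a_0^2\,d\mu,\qquad\sigma_n=\frac pq\,\omega\rho^{n-1}.
$$
Integrating the last identity of (3) gives $\omega=q^2(1-\rho)$. Since $g>0$, we have $\rho<1$ and $\sum_{n\ge1}\sigma_n=pq$. Put
$$
r=g^2+a^2\sum_{n=1}^{n_0}\sigma_n+\sigma_{n_0+1}.
$$
For any $\delta>0$, sufficiently close polynomial approximations and a large $n_0$ thus give
$$
\sup_J|\lambda b^2+r-t|\le\delta.\tag{12}
$$
From now on, $a,b,g$ are these polynomials, and $\omega,\rho,\sigma_n,r$ are computed from them.

*Step 2: two lemmas.* Call a matrix *small* if it is a function of $T$, has norm $\prec1$, and has entries $\prec\eta$.

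**Lemma 3.** *For polynomials $f$ and $f_1$, the matrices $f(T)-(\int f\,d\mu)I$ and $f(T)Lf_1(T)$ are small.*

*Proof.* Fix a row $i$. Removing its signal part changes $T$ by $\prec\eta$ in norm. Afterwards,
$$
T=(B+e_i\xi^T/\sqrt D)(B+e_i\xi^T/\sqrt D)^T,
$$
where row $i$ of $B$ is zero, and $\xi$ has independent standardised sub-Gaussian entries and is independent of $B$. Expanding,
$$
f(T)e_i=\beta e_i+\sum_j\beta_j(BB^T)^jB\xi/\sqrt D.
$$
The coefficients are fixed polynomials in the numbers $\xi^T(B^TB)^l\xi/D$. By the Hanson–Wright inequality and (c), they are within $\prec\eta$ of constants that do not depend on $i$.

For any matrix $M$ independent of $\xi$, the conditional moments of $|M\xi|$ are of order $\|M\|_F$. Hence every coordinate of the sum is $\prec N^{-1/2}$, and its image under $L^{1/2}$ has norm $\prec\sqrt{\operatorname{tr}L/N}\le\eta$.

All diagonal entries of $f(T)$ are thus within $\prec\eta$ of one constant, which (c) identifies as $\int f\,d\mu$. This gives the first assertion. Since $|L^{1/2}e_i|\le\eta$, we also have $|L^{1/2}f(T)e_i|\prec\eta$, and Cauchy–Schwarz gives the second. ∎

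The diagonal entries of $\chi$ are bounded, centred, mutually independent, and independent of $T$. For small matrices $A_j$ and $l\ge1$, call $\chi A_1\chi\cdots A_{l-1}\chi$ a *reduced word* and $A_1\chi\cdots\chi A_l$ an *inner word*.

**Lemma 4.** *Let $v,w$ be functions of $T$ with $|v|,|w|\prec1$, and let $\Phi=v^T\chi A_1\cdots A_{l-1}\chi w$. Then $\mathbb E[\Phi\mid T]\prec\eta$. If also $\|v\|_\infty\prec\eta$, then $\Phi\prec\eta$.*

*Proof.* We use induction on $l$. Apply the second assertion for shorter words, with rows and columns of the $A_j$ as the vectors. It shows that all entries of inner subwords are $\prec\eta$.

Write $\Phi=\sum_iv_i\chi_iw'_i$, where $w'=A_1\chi\cdots\chi w$, or $w'=w$ if $l=1$. Let $w''_i$ be $w'_i$ recomputed with $\chi_i=0$. Then $\mathbb E[\chi_iw''_i\mid T]=0$.

To compare the two, substitute $\chi-\chi_ie_ie_i^T$ for $\chi$ and expand. Each term of $w'_i-w''_i$ contains at least one diagonal entry of an inner subword. Its last factor is the $i$th coordinate of a vector that does not depend on $i$ and has norm $\prec1$. Cauchy–Schwarz in $i$ proves the first assertion.

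Now let $\|v\|_\infty\prec\eta$. By induction, every coordinate of each prefix $v^T\chi A_1\cdots\chi A_j$ is $\prec\eta$. Let $\Phi^{(i)}$ be obtained by resampling $\chi_i$. In the same expansion, each term of $\Phi-\Phi^{(i)}$ starts with $v_i$ or a coordinate of a prefix, and it ends as before. Hence $\sum_i(\Phi-\Phi^{(i)})^2\prec\eta^2$. For $m\ge2$, the moment form of the Efron–Stein inequality [Boucheron et al., 2005] states that
$$
\|\Phi-\mathbb E\Phi\|_{L^m}\le C\sqrt m\,\Big\|\Big(\sum_i(\Phi-\Phi^{(i)})^2\Big)^{1/2}\Big\|_{L^m}.
$$
Applying it given $T$ completes the induction. ∎

*Step 3: one imputed column.* Put $\Xi_n=\chi(a_0(T)\chi)^{n-1}m$. Since $Q/q=I+\chi$, formula (4) reads
$$
\hat y=b(S)x+g(T)\zeta+a(T)\sum_{n=1}^{n_0}\Xi_n+\Xi_{n_0+1}.\tag{13}
$$
Replace $b(S)x$ by $\check b(T)x$ throughout, including in $m$. By (5) and the conditional Gaussianity of $x$, this changes $\langle u,\hat y\rangle$ by $\prec\eta$. We keep the same notation after this replacement. By (6) and Lemma 3, both $\check b_0(T)$ and $a_0(T)$ are small.

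Let $\operatorname{Cov}$ denote covariance given $(T,\chi)$. Since $P=pI-q\chi$,
$$
\operatorname{Cov}(x)=I-\frac qp\chi+\frac1p(pI-q\chi)L(pI-q\chi),\qquad\chi^2=\frac pqI+\frac{p-q}q\chi.
$$
By (6) and Lemma 3, $\operatorname{Cov}(m)$ is $\omega I$ plus a linear combination of inner words.

Suppose that a matrix is $\omega'I$ plus inner words. Multiplying it on both sides by $\chi$ gives $(p/q)\omega'I$ plus reduced words. Multiplying the result on both sides by $a_0(T)$ gives $\rho\omega'I$ plus inner words. By induction,
$$
\operatorname{Cov}(\Xi_n)=\sigma_nI+\text{a linear combination of reduced words}.
$$
The cross-covariances are
$$
\begin{aligned}
\operatorname{Cov}(\Xi_n,\Xi_{n'})&=\operatorname{Cov}(\Xi_n)(a_0(T)\chi)^{n'-n}\qquad(n'>n),\\
\operatorname{Cov}(\Xi_n,x)&=\chi(a_0(T)\chi)^{n-1}\check b_0(T)\operatorname{Cov}(x),\\
\operatorname{Cov}(\Xi_n,\zeta)&=\chi(a_0(T)\chi)^{n-1}g(T).
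\end{aligned}
$$
Each is a linear combination of reduced words multiplied on either side by functions of $T$. Also $\operatorname{Cov}(x,\zeta)=0$. Lemma 4 and (13) therefore show that
$$
U_s:=\langle u,\hat y_s\rangle^2-\langle u,\check b(T_s)x_s\rangle^2-u^Tr(T_s)u
$$
satisfies $\mathbb E[U_s\mid T_s]\prec\eta$. Moreover, $U_s\prec1$.

*Step 4: averaging over columns.* Remove a second column $s'$ from $T_s$. Each resulting change in a linear form above is a sum of terms
$$
D^{-1}(u^TM_1x_{s'})(x_{s'}^TM_2v),\qquad v\in\{x_s,\zeta_s\},
$$
multiplied by factors that are $\prec1$. Here $M_1$ and $M_2$ have norm $\prec1$, and $(M_1,M_2,v)$ is independent of $x_{s'}$. These terms are $\prec N^{-1/2}$. Likewise, adding or removing one column changes $u^Tr(T_s)u$ by $\prec N^{-1}$.

After removing $s'$ from $U_s$ and $s$ from $U_{s'}$, the two variables are independent given the remaining columns. By Step 3, their conditional means are $\prec\eta$. Hence $\mathbb EU_sU_{s'}\to0$, and $D^{-1}\sum_sU_s\to0$ in $L^2$.

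Undo the replacement made in Step 3, and use $D^{-1}\sum_s\langle u,b(S)x_s\rangle^2=u^TSb(S)^2u$. We obtain
$$
u^T\hat Gu-u^T\big(Sb(S)^2+r(S)\big)u\to0
$$
in probability, uniformly in $K$ and $u$. By (a) and (8), the spectrum of $S$ lies in $J$ w.h.p. Then (12) and (b) give $\limsup_NR_N(\hat G)\le\delta$. Letting $\delta\to0$ sufficiently slowly gives consistency and keeps the running time polynomial. ∎

#### 5.2.4 Proof for Corollary 1

For the first assertion, suppose that $\gamma_{\rm psd}\le\gamma<2$, and take $k=\sqrt q$ in (2). The denominator is $1-q^2$. Since $\int\lambda^{-1}d\mu=\gamma/(\gamma-1)$, the numerator satisfies
$$
\int\sqrt{\lambda^2-q^2}\,d\mu\le1-\frac{q^2\gamma}{2(\gamma-1)}<1-q^2.
$$
Thus $F(\gamma)<1$.

For the second, fix $\gamma>2$ and write $k=\kappa\sqrt q$. The numerator in (2) minus the denominator equals
$$
\Delta=\frac q2(\kappa-1)^2+q^2\kappa-\frac{q^2(\kappa^2+1)^2}2\int\frac{d\mu}{(\sqrt{\lambda-q}+\sqrt{\lambda+k^2})^2}.
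$$
Suppose that $\Delta<0$ along a sequence with $q\to0$. Then $k\to0$, since along any subsequence with $k$ bounded away from zero the ratio in (2) eventually exceeds 1. The last term is consequently $o(q)(\kappa^2+1)$, which forces $\kappa\to1$. But then
$$
\Delta\ge q^2\Big(1-\frac{\gamma}{2(\gamma-1)}+o(1)\Big)>0,
$$
a contradiction. So $F(\gamma)\ge1$ for small $q$, and $\gamma_{\rm imp}\to2$.

For the third, let $p\le1/2$ and $\gamma=\gamma_{\rm psd}$. Then $1/(p\gamma)=(1-\sqrt q)/(1+\sqrt q)<1/5$. The product in (9) is less than $(7/10)(6/5)<1$, so $\gamma_{\rm imp}=\gamma_{\rm psd}$. ∎
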